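# THE CRITICAL RELAXATION EXPONENT OF THE SHRINKING PROJECTION METHOD FOR MAXIMAL MONOTONE OPERATORS AND SUPER HYBRID MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a super hybrid mapping, $A$ a $\kappa$-inverse strongly monotone mapping and $B$ a maximal monotone operator in a real Hilbert space, with $F(S)\cap(A+B)^{-1}0\neq\emptyset$. Kuo and Takahashi proved that a shrinking projection method converges strongly to a point of this set if its coefficients satisfy $\liminf_n\alpha_n<1$. We determine how fast $\alpha_n=1-n^{-\theta}$ may tend to $1$. Suppose that $S$ is $\eta$-Hölder continuous on bounded sets and that the step sizes lie in a compact set $\Lambda\subset(0,2\kappa)$ of Hausdorff dimension $d$ which can be covered by $O(\rho^{-d})$ intervals of length $\rho$. Then the method converges to the nearest solution for all such data if and only if $\theta\le\max\{\frac12,\frac{1+\eta}{2+d}\}$. For nonexpansive $S$, the critical exponent is $1$ when $\Lambda$ is finite and $\frac23$ when $\Lambda$ is a nondegenerate interval. The main counterexamples are in $\ell^2$, with $B=0$ and $A$ affine of rank one.

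**Key Words and Phrases**: Hilbert space, super hybrid mapping, nonspreading mapping, maximal monotone operator, shrinking projection method, critical exponent, Hausdorff dimension.

**2020 Mathematics Subject Classification**: 47J25, 47H05, 47H09.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and write $F(T)$ for the fixed point set of a mapping $T:C\to H$. Given $\kappa>0$, we call $A:C\to H$ $\kappa$-inverse strongly monotone if $\langle x-y,Ax-Ay\rangle\ge\kappa\|Ax-Ay\|^2$ for all $x,y\in C$. Following Kocourek, Takahashi and Yao [5], we call $T:C\to H$ $(\alpha,\beta)$-generalized hybrid if

$$\alpha\|Tx-Ty\|^2+(1-\alpha)\|x-Ty\|^2\le\beta\|Tx-y\|^2+(1-\beta)\|x-y\|^2\tag{1.1}$$

for all $x,y\in C$. The pairs $(1,0)$, $(2,1)$ and $(\frac32,\frac12)$ give the nonexpansive, nonspreading [6] and hybrid [15] mappings, respectively. The wider class of $(\alpha,\beta,\gamma)$-super hybrid mappings also comes from [5]. For $\gamma\ne-1$, a mapping $S$ belongs to it exactly when

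$$T=\frac1{1+\gamma}S+\frac\gamma{1+\gamma}I\tag{1.2}$$

is $(\alpha,\beta)$-generalized hybrid; see [17]. Such mappings need not be continuous.

Let $A$, $S$ and $T$ be as above. Let $B$ be a maximal monotone operator with domain in $C$, put $J_\lambda=(I+\lambda B)^{-1}$, and assume that $\Omega=F(S)\cap(A+B)^{-1}0$ is nonempty. Kuo and Takahashi [7] gave two methods for finding a point of $\Omega$, based on [10] and [16]. The second is the shrinking projection method: $x_1=x\in C$, $C_1=C$ and

$$\begin{cases}z_n=J_{\lambda_n}(I-\lambda_nA)x_n,\\ y_n=\alpha_nx_n+(1-\alpha_n)Tz_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x,\quad\forall n\in\mathbb N,\end{cases}\tag{1.3}$$

where $P_D$ is the metric projection onto $D$ and $\{\alpha_n\}\subset[0,1]$. They showed that $x_n\to P_\Omega x$ if $0<b\le\lambda_n\le c<2\kappa$ and $\liminf_n\alpha_n<1$ [7, Theorem 3.2]. A condition of the latter kind appears earlier in Kimura and Takahashi [3]. It can be weakened to $\sum_n(1-\alpha_n)^2=\infty$ by a square summability estimate of Bauschke and Combettes [1], which Chancelier [2, Theorem 22] proved for the shrinking projection method. Sharp parameter conditions have recently been found for other iterations, by Santamaria [12] for Douglas–Rachford splitting and by Sulaver [13] for viscosity methods with vanishing resolvent parameters.

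Our purpose is to find the exact range of $\theta$ for which (1.3) works with $\alpha_n=1-n^{-\theta}$. The answer depends on two things that play no role in [7]: the regularity of $S$ and the size of the set $\Lambda$ from which the step sizes are taken. If $S$ is $\eta$-Hölder continuous on bounded sets and $\Lambda\subset(0,2\kappa)$ is compact and $d$-dimensional in the sense of Section 2, then convergence to $P_\Omega x$ holds for all data precisely when

$$\theta\le\max\Big\{\frac12,\ \frac{1+\eta}{2+d}\Big\}.$$

In particular, the critical exponents are as follows.

| Mapping $S$ | $\Lambda$ finite | $\Lambda=[b,c]$, $b<c$ |
|---|---|---|
| nonexpansive, or Lipschitz super hybrid | $1$ | $2/3$ |
| $\eta$-Hölder super hybrid | $(1+\eta)/2$ | $\max\{1/2,(1+\eta)/3\}$ |
| super hybrid | $1/2$ | $1/2$ |

Thus varying the step size within $[b,c]$ can by itself lead the method to a wrong limit. In Section 3 we prove convergence, including at the critical exponent, with the help of an argument of Young [18]. In Section 4 we construct the counterexamples. In the main one, the projections run through the states of a binary counter and the step sizes encode its digits. The use of geometrically scaled coordinates to force a long run goes back to Klee and Minty [4]; see also [11, Section 3.3] for a long run of Kelley's cutting plane method. Section 5 treats strict pseudo-contractions and equilibrium problems.

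## 2. Preliminaries

We write $X\lesssim Y$ if $X\le KY$ with a constant $K$ that does not depend on the running indices. For a nonempty closed convex set $D\subset H$, we have

$$\|z-P_Dx\|^2\le\|z-x\|^2-\|P_Dx-x\|^2,\quad\forall x\in H,\ z\in D.\tag{2.1}$$

Suppose that $D$ is defined by finitely many inequalities $\langle z,w_i\rangle\ge c_i$. Then a point $z\in D$ equals $P_D0$ if and only if it is a nonnegative combination of those $w_i$ for which $\langle z,w_i\rangle=c_i$. We refer to this as the multiplier rule.

A generalized hybrid mapping $T$ satisfies $\|Tx-z\|\le\|x-z\|$ for $x\in C$ and $z\in F(T)$, so $F(T)$ is closed and convex. The next lemma is in [17]; see also [7, Lemma 2.7].

**Lemma 2.1.** *Let $T:C\to H$ be generalized hybrid. If $\{z_n\}\subset C$ converges weakly to $z$ and $z_n-Tz_n\to0$, then $z\in F(T)$.*

Put $G_\lambda=J_\lambda(I-\lambda A)$, so that $F(G_\lambda)=(A+B)^{-1}0$. The following estimates are standard.

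**Lemma 2.2.** *For $x,y\in C$ and $\lambda,\mu\in(0,2\kappa)$,*

$$\|G_\lambda x-G_\lambda y\|^2\le\|x-y\|^2-\Big(1-\frac\lambda{2\kappa}\Big)\|(I-G_\lambda)x-(I-G_\lambda)y\|^2,\tag{2.2}$$

$$\|G_\lambda x-G_\mu x\|\le\frac{|\lambda-\mu|}{\lambda}\|x-G_\lambda x\|.\tag{2.3}$$

*Proof.* Put $u=\lambda(Ax-Ay)$, $h=(I-G_\lambda)x-(I-G_\lambda)y$ and $\omega=2\kappa/\lambda-1$. The firm nonexpansiveness of $J_\lambda$ gives

$$\|G_\lambda x-G_\lambda y\|^2\le\|x-y-u\|^2-\|h-u\|^2\le\|x-y\|^2-\omega\|u\|^2-\|h-u\|^2.$$

Since $\omega\|u\|^2+\|h-u\|^2\ge\frac\omega{1+\omega}\|h\|^2$, we obtain (2.2). The point $z=G_\lambda x$ satisfies $z=J_\mu(z+\frac\mu\lambda(x-z)-\mu Ax)$, and (2.3) follows because $J_\mu$ is nonexpansive. □

The next lemma and its proof are a discrete form of Young's argument [18].

**Lemma 2.3.** *Let $u_0,\dots,u_k\in H$ and $s_0\le\dots\le s_k\le s_0+\sigma$ satisfy $\|u_i-u_j\|^2\le|s_i-s_j|$. Let $V$ be a mapping with $\|Vu_i-Vu_j\|\le L\|u_i-u_j\|^\eta$, where $0<\eta\le1$. Then*

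$$\sum_{i=0}^{k-1}\langle u_{i+1}-u_i,Vu_i\rangle\le\sqrt\sigma\,\|Vu_0\|+L\sum_{j=1}^{k-1}\Big(\frac{2\sigma}{j}\Big)^{(1+\eta)/2}.$$

*Proof.* This is clear for $k=1$. If $k\ge2$, some $i\in\{1,\dots,k-1\}$ satisfies $s_{i+1}-s_{i-1}\le2\sigma/(k-1)$. Deleting $u_i$ lowers the left side by

$$\langle u_{i+1}-u_i,Vu_i-Vu_{i-1}\rangle\le L\Big(\frac{2\sigma}{k-1}\Big)^{(1+\eta)/2}.$$

The result follows by induction. □

We shall obtain generalized hybrid mappings by perturbing an affine one. The assumptions below cover the nonspreading and the hybrid cases.

**Lemma 2.4.** *Let $\alpha>\beta$ and $\alpha+\beta>1$, and put $\nu=(1+\alpha-\beta)/\alpha\in(0,2)$. There is $\rho_0>0$ with the following property. If $\bar z\in H$ and $W:H\to H$ satisfies $\|Wz\|\le\rho_0\|z-\bar z\|$ for all $z$, then*

$$Tz=z+\nu(\bar z-z)+Wz$$

*defines an $(\alpha,\beta)$-generalized hybrid mapping with $T\bar z=\bar z$.*

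*Proof.* We may assume $\bar z=0$. With $u=x-Tx$, $v=y-Ty$ and $\delta=\alpha-\beta>0$, inequality (1.1) reads

$$\delta\|u\|^2+\|v\|^2-2\alpha\langle u,v\rangle-2\langle x-y,\delta u-v\rangle\le0.$$

For $u=\nu x$ and $v=\nu y$, the left side equals $-\nu(2-\nu)(\delta\|x\|^2+\|y\|^2)$, because $\alpha\nu=1+\delta$. If $\rho_0\le1$, passing to $u=\nu x-Wx$ and $v=\nu y-Wy$ changes it by at most $K\rho_0(\|x\|^2+\|y\|^2)$, where $K$ depends only on $\alpha$ and $\beta$. So every sufficiently small $\rho_0$ works. □

We also use Minty's extension theorem [9]. The case $\eta=1$ is the Kirszbraun–Valentine theorem.

**Theorem 2.5.** *Let $0<\eta\le1$ and $X\subset H$. Every mapping $W:X\to H$ with $\|Wx-Wy\|\le L\|x-y\|^\eta$ has an extension to $H$ satisfying the same inequality.*

Let $\Lambda\subset\mathbb R$ be nonempty and compact, and let $0\le d\le1$. Consider the following condition.

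(D$_d$) There is $K_0$ such that, for each $\rho\in(0,1]$, the set $\Lambda$ is covered by at most $K_0\rho^{-d}$ intervals of length $\rho$.

Every such $\Lambda$ satisfies (D$_1$). We call $\Lambda$ *$d$-dimensional* if it satisfies (D$_d$) and its Hausdorff dimension $\dim_H\Lambda$ equals $d$. Finite sets are $0$-dimensional, nondegenerate intervals are $1$-dimensional, and self-similar Cantor sets give every value in between.

**Lemma 2.6.** *If $0<s<\dim_H\Lambda$, there is a mapping $\Phi$ of $\Lambda$ onto $[0,1]$ with $|\Phi(\lambda)-\Phi(\mu)|\lesssim|\lambda-\mu|^s$.*

*Proof.* By Frostman's lemma [8, Theorem 8.8], $\Lambda$ carries a probability measure that gives mass $O(\rho^s)$ to every interval of length $\rho$. Its distribution function is $s$-Hölder continuous and is constant on each component of $\mathbb R\setminus\Lambda$. Hence it maps $\Lambda$ onto $[0,1]$. □

## 3. Strong convergence theorem

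In this section, $H,C,A,B,S,T$ and $\Omega\ne\emptyset$ are as in the Introduction, $\Lambda$ is a compact subset of $(0,2\kappa)$, and $\{\lambda_n\}\subset\Lambda$. For the iteration (1.3), put

$$t_n=1-\alpha_n,\qquad v_n=Tz_n-x_n,\qquad r_n=\|x_n-x\|^2.$$

Since $y_n=x_n+t_nv_n$, for $t_n>0$ we have

$$C_{n+1}=\{z\in C_n:\langle z-x_n,v_n\rangle\ge\tfrac12t_n\|v_n\|^2\}.\tag{3.1}$$

The first lemma isolates what we need from the proof of [7, Theorem 3.2].

**Lemma 3.1.** *The sequence $\{x_n\}$ is well defined, $\{r_n\}$ is bounded, and*

$$\|x_m-x_n\|^2\le r_m-r_n,\quad\forall m\ge n.\tag{3.2}$$

*If $\inf_n\|v_n\|=0$, then $x_n\to P_\Omega x$.*

*Proof.* For $z\in\Omega$, (2.2) gives

$$\|Tz_n-z\|^2\le\|z_n-z\|^2\le\|x_n-z\|^2-\Big(1-\frac{\max\Lambda}{2\kappa}\Big)\|x_n-z_n\|^2.\tag{3.3}$$

Hence each closed convex set $C_n$ contains $\Omega$, and $r_n\le\|P_\Omega x-x\|^2$. Inequality (3.2) follows from (2.1). Thus $x_n\to x_\infty$ for some $x_\infty\in C$ with $\|x_\infty-x\|\le\|P_\Omega x-x\|$. It remains to show that $x_\infty\in\Omega$ when $\inf_n\|v_n\|=0$.

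If some $v_n$ vanishes, then $x_n=z_n=Tz_n$ by (3.3). So $x_n\in\Omega$, and the sequence is constant from then on. Otherwise $v_n\to0$ along a subsequence. Along it, (3.3) gives $x_n-z_n\to0$ and hence $z_n-Tz_n\to0$. By Lemma 2.1, $x_\infty\in F(T)=F(S)$. Since $(x_n-z_n)/\lambda_n-Ax_n\in Bz_n$ and the graph of $B$ is closed, we also have $-Ax_\infty\in Bx_\infty$. □

**Lemma 3.2.** *Suppose that $S$ is $\eta$-Hölder continuous on bounded sets, where $0<\eta\le1$, that $\Lambda$ satisfies* (D$_d$)*, and that $\varepsilon=\inf_n\|v_n\|>0$. Then for all $n<n'$ and every set $\mathcal I\subset\{n,\dots,n'-1\}$ with $N\ge1$ elements,*

$$\min_{j\in\mathcal I}t_j\lesssim N^{-\frac{1+\eta}{2+d}}\big(\sqrt\sigma+\sigma\log N\big),\qquad\text{where }\sigma=r_{n'}-r_n.$$

*Proof.* Put $V_\lambda=TG_\lambda-I$. The points $G_\lambda x_i$, with $\lambda\in\Lambda$ and $i\in\mathbb N$, form a bounded set. By Lemma 2.2, there is $L$ such that

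$$\|V_\lambda x_i\|\le L,\qquad\|V_\lambda x_i-V_\mu x_j\|\le L\big(\|x_i-x_j\|^\eta+|\lambda-\mu|^\eta\big)$$

for all $\lambda,\mu\in\Lambda$ and all $i,j$.

We may assume $t=\min_{j\in\mathcal I}t_j>0$. Put $\rho=N^{-1/(2+d)}$. By (D$_d$), there are indices $n_0<\dots<n_{k-1}$ in $\mathcal I$ whose step sizes lie in one interval of length $\rho$, where

$$N\ge k\ge N\rho^d/K_0=\rho^{-2}/K_0.\tag{3.4}$$

Put $n_k=n'$, $u_i=x_{n_i}$ and $\lambda=\lambda_{n_0}$. By (3.2), $\sum_i\|u_{i+1}-u_i\|\le\sqrt{k\sigma}$. Since $u_{i+1}\in C_{n_i+1}$, we obtain from (3.1) and Lemma 2.3 that

$$\begin{aligned}\tfrac12kt\varepsilon^2&\le\sum_{i=0}^{k-1}\langle u_{i+1}-u_i,v_{n_i}\rangle\\&\le L\rho^\eta\sqrt{k\sigma}+\sum_{i=0}^{k-1}\langle u_{i+1}-u_i,V_\lambda u_i\rangle\\&\le L\rho^\eta\sqrt{k\sigma}+L\sqrt\sigma+L\sum_{j=1}^{k-1}\Big(\frac{2\sigma}j\Big)^{(1+\eta)/2}.\end{aligned}$$

Divide by $k$ and use (3.4). The first two terms are then $\lesssim\rho^{1+\eta}\sqrt\sigma$. The third is $\lesssim\rho^{1+\eta}\sigma^{(1+\eta)/2}$ if $\eta<1$, and $\lesssim\rho^2\sigma(1+\log N)$ if $\eta=1$. As $\sigma$ is bounded, the assertion follows. □

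**Theorem 3.3.** *Let $\{x_n\}$ be generated by* (1.3)*, where $\Omega\neq\emptyset$ and $\{\lambda_n\}$ lies in a compact set $\Lambda\subset(0,2\kappa)$. Then $\{x_n\}$ converges strongly to $P_\Omega x$ if*

(1) $\sum_n(1-\alpha_n)^2=\infty$.

*If $S$ is $\eta$-Hölder continuous on bounded sets, $0<\eta\le1$, and $\Lambda$ satisfies* (D$_d$)*, then each of the following conditions is also sufficient:*

(2) $\liminf_n n^{\frac{1+\eta}{2+d}}(1-\alpha_n)>0$;

(3) $\sum_n(1-\alpha_n)^p=\infty$ *for some* $p>\frac{2+d}{1+\eta}$.

*Proof.* Suppose that $\{x_n\}$ does not converge to $P_\Omega x$. By Lemma 3.1, $\varepsilon=\inf_n\|v_n\|>0$. From (3.1) and (3.2),

$$\tfrac14\varepsilon^2t_n^2\le\|x_{n+1}-x_n\|^2\le r_{n+1}-r_n.$$

So $\sum_nt_n^2<\infty$ and (1) fails. This is the argument of [1, 2].

Now make the additional assumptions, and put $\theta=\frac{1+\eta}{2+d}$ and $\sigma_m=r_{2^{m+1}}-r_{2^m}$. Lemma 3.2 gives

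$$\min_{2^m\le n<2^{m+1}}n^\theta t_n\lesssim\sqrt{\sigma_m}+m\sigma_m.$$

Since $\sum_m\sigma_m<\infty$, we have $\liminf_m m\sigma_m=0$. Hence (2) fails.

Finally, apply Lemma 3.2 to the indices of the $N$ largest terms of $\{t_n\}$. It shows that the $N$-th largest term is $\lesssim N^{-\theta}(1+\log N)$. So $\sum_nt_n^p<\infty$ whenever $p\theta>1$, and (3) fails. □

## 4. Counterexamples

In this section we fix $\kappa>0$, a nonempty compact set $\Lambda\subset(0,2\kappa)$ and a sequence $t_n=1-\alpha_n\in(0,1]$. We work in the orthogonal sum

$$H=\mathbb Re\oplus E\oplus\mathbb Re_*,$$

where $E=\ell^2$ and $e,e_*$ are unit vectors. For a suitable $g>0$ we take

$$C=H,\qquad B=0,\qquad x=0,\qquad Az=\kappa^{-1}(\langle z,e_*\rangle-g)e_*.\tag{4.1}$$

The mapping $A$ is $\kappa$-inverse strongly monotone. Our iterates will be orthogonal to $e_*$. Therefore

$$z_n=x_n+\lambda_ng\kappa^{-1}e_*,\tag{4.2}$$

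and $x_n$ will stay at distance $g$ from $A^{-1}0$, which contains $\Omega$.

We first prescribe the half-spaces and define $S$ afterwards. Given $n_0\ge2$, $a>0$ and vectors $w_n\in E$ for $n\ge n_0$, put $\tau_n=\frac12t_n(1+\|w_n\|^2)$ and

$$\begin{gathered}C_{n_0}=\{z:\langle z,e\rangle\ge a\},\qquad x_n=P_{C_n}0,\\ C_{n+1}=\{z\in C_n:\langle z-x_n,e+w_n\rangle\ge\tau_n\}.\end{gathered}\tag{4.3}$$

This is (3.1) with $v_n=e+w_n$. Each $C_n$ contains a multiple of $e$, and $x_n\perp e_*$ by the multiplier rule.

**Lemma 4.1.** *Let $0<\eta\le1$. Suppose that for every $\rho>0$ there is $n_0\ge2$ such that, for every $a\ge t_1/2$, one can choose $w_n\in E$ and $\lambda_n\in\Lambda$ so that the sequence* (4.3) *satisfies*

$$\|w_n\|\le\rho,\qquad\|x_n-ae\|\le\rho,\tag{4.4}$$

$$\|w_n-w_k\|\le K\big(\|x_n-x_k\|+|\lambda_n-\lambda_k|\big)^\eta\tag{4.5}$$

*for some $K$ and all $n,k\ge n_0$. Let $\alpha>\beta$, $\alpha+\beta>1$ and $\gamma\ne-1$. Then there are data* (4.1)*, step sizes in $\Lambda$ and an $(\alpha,\beta,\gamma)$-super hybrid mapping $S:H\to H$, $\eta$-Hölder continuous on bounded sets, such that $\Omega\ne\emptyset$ and the sequence* (1.3) *stays at distance at least $g$ from $\Omega$.*

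*Proof.* Let $\nu$ and $\rho_0$ be as in Lemma 2.4. Put $g=\rho=\min\{\frac14,\frac{\rho_0}{28}\}$ and take the corresponding $n_0$. Define $R_{n_0}=1$ and, for $n<n_0$,

$$R_n=\frac{R_{n+1}}{1-\nu t_n/2},\qquad x_n=\frac{R_1-R_n}\nu\,e,\qquad v_n=R_ne.$$

Choose $\lambda_n\in\Lambda$ arbitrarily for these $n$. The corresponding half-spaces in (3.1) are $\{z:\langle z,e\rangle\ge(R_1-R_{n+1})/\nu\}$. Their intersection is $\{z:\langle z,e\rangle\ge a\}$, where

$$a=\frac{R_1-1}\nu=\frac12\sum_{n<n_0}t_nR_n\ge\frac{t_1}2.$$

For $n\ge n_0$, take $w_n,\lambda_n,x_n$ from the hypothesis and put $v_n=e+w_n$.

Define $z_n$ by (4.2), and put $\bar z=\nu^{-1}R_1e+ge_*$ and

$$W_0z_n=x_n+v_n-z_n-\nu(\bar z-z_n).$$

The $e_*$-coordinate of this vector is $-g(\nu+(1-\nu)\lambda_n/\kappa)$. The remaining part is $0$ for $n<n_0$ and $w_n+\nu(x_n-ae)$ for $n\ge n_0$. Hence $\|W_0z_n\|\le7\rho$. Also,

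$$\|z_n-\bar z\|\ge\langle\bar z-z_n,e\rangle\ge\nu^{-1}-\rho\ge\tfrac14.$$

By (4.2) and (4.5), $W_0$ is well defined and $\eta$-Hölder continuous on the bounded set $\{z_n:n\ge n_0\}$. The finitely many other points $z_n$ have distinct $e$-coordinates smaller than $a$. So the same holds on $\{z_n:n\in\mathbb N\}$.

Extend $W_0$ to $H$ by Theorem 2.5, and compose the extension with the projection onto the closed ball of radius $7\rho$ about $0$. Call the result $W_1$ and put

$$Wz=\min\{1,4\|z-\bar z\|\}\,W_1z.$$

Then $W$ is $\eta$-Hölder continuous, $Wz_n=W_0z_n$ and $\|Wz\|\le\rho_0\|z-\bar z\|$. The mapping $T$ of Lemma 2.4 is therefore $(\alpha,\beta)$-generalized hybrid, fixes $\bar z$ and satisfies $Tz_n=x_n+v_n$.

Put $S=(1+\gamma)T-\gamma I$. Then $\bar z\in\Omega$. By (3.1) and induction, (1.3) generates exactly our points $x_n$, which are orthogonal to $e_*$. □

We now describe the counter. Fix $m\in\mathbb N$, $\chi>2$, $0<\sigma'\le\sigma$ and $\delta_0,\delta_m>0$. Put

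$$\delta_l=\chi^{-l/2}\delta_0\quad(0\le l<m),\qquad M_l=\frac{2m\sigma\chi^l}{(\chi-2)\delta_0^2}\quad(0\le l\le m).$$

Let $f_0,\dots,f_m$ be the standard basis of $\mathbb R^{m+1}$. For a nonempty set $Z\subset\{0,\dots,m\}$, put $w_Z=\sum_{l\in Z}\delta_lf_l$.

We start with $D=\mathbb R^{m+1}$ and call $P_D0$ the *current point*. A *cut of type $Z$ and depth $\tau$* replaces $D$ by

$$\{\xi\in D:\langle\xi-P_D0,w_Z\rangle\ge\tau\}.$$

**Lemma 4.2.** *There is a rule which, before each cut, selects its type and a label in $\{0,\dots,2m+1\}$, such that the following hold for any depths in $[\sigma',\sigma]$.*

(1) *After at most $N$ cuts, the current point $\xi$ has nonnegative coordinates and*

$$\sum_{l=0}^m\frac{\xi_l}{\delta_l}\le2M_m+\frac{(m+1)\sigma}{\delta_m^2}\big(1+2^{-m}N\big).$$

(2) *Suppose that two cuts with the same label have types $Z,Z'$ and are made at the current points $\xi,\xi'$. Then every $l$ in the symmetric difference $Z\triangle Z'$ satisfies $l<m$ and $|\xi_l-\xi_l'|\ge\sigma'/\delta_l$.*

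*Proof.* We begin with a preparatory stage. For $l=0,\dots,m$ in turn, make cuts of type $\{l\}$ with label $l$ until the current point satisfies $\xi_l/\delta_l\ge M_l$. At the end of this stage,

$$D=\{\xi:\delta_l\xi_l\ge\phi_l\text{ for all }l\},\qquad\text{where }\ \delta_l^2M_l\le\phi_l\le\delta_l^2M_l+\sigma.$$

Introduce the coordinates $u_l=\delta_l\xi_l-\phi_l$, and write $\pi_l=\xi_l/\delta_l$. If $l<m$ and $u_l\le m\sigma$, then

$$\pi_l\le M_l+2m\sigma\delta_l^{-2}=(\chi-1)M_l.$$

Hence every point with $u\ge0$ and $u_l\le m\sigma$ for all $l<m$ satisfies

$$\sum_{l<j}\pi_l\le M_j\le\pi_j,\qquad 0\le j\le m.\tag{4.6}$$

This remains true if $\phi_m$ is increased.

The remaining cuts are grouped into phases. We show by induction that the following holds at the start of each phase. The current point has coordinates $\bar u$ with

$$\bar u_m=0,\qquad\bar u_l\in\{0\}\cup[\sigma',(l+1)\sigma],$$

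and, with $Z=\{l:\bar u_l=0\}$, the set $D$ is described by

$$u_l\ge0\quad(0\le l\le m),\qquad u_l+\sum_{j\in Z,\ j>l}u_j\ge\bar u_l\quad(l\notin Z).\tag{4.7}$$

Initially this is true with $\bar u=0$.

Put $k=\min Z$. The phase consists of cuts of type $Z$ with label $m+1+k$. We make at least one cut, and stop as soon as their total depth $\Delta$ satisfies $\Delta\ge\bar u_l$ for all $l<k$. Thus $\sigma'\le\Delta\le(k+1)\sigma$ after each cut of the phase.

We claim that, for such $\Delta$, the point of least norm subject to (4.7) and

$$\sum_{j\in Z}u_j\ge\Delta\tag{4.8}$$

has the coordinates

$$u^\Delta_l=\begin{cases}\max\{\bar u_l-\Delta,0\},&l<k,\\ \Delta,&l=k,\\ \bar u_l,&l>k.\end{cases}$$

This point satisfies (4.6), (4.7) and (4.8). For every $l$, it satisfies with equality a constraint whose normal is $w_{Z_l}$ for a set $Z_l$ with $\min Z_l=l$. Indeed, take (4.8) if $l=k$, take $u_l\ge0$ if $u_l^\Delta=0$, and otherwise take the second inequality of (4.7) with index $l$. Define successively

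$$\mu_j=\pi_j-\sum_{l<j,\ j\in Z_l}\mu_l,\qquad j=0,\dots,m.$$

By (4.6) and induction, $0\le\mu_j\le\pi_j$. The point equals $\sum_l\mu_lw_{Z_l}$, so the multiplier rule proves the claim.

Since $u^\Delta$ satisfies (4.8) with equality, the next cut of the phase simply increases $\Delta$ by its depth. Thus, throughout the phase, $D$ is described by (4.7) and (4.8), and the current point is $u^\Delta$.

At the end of the phase, $u_l^\Delta=0$ for $l<k$, and the second inequalities of (4.7) with $l<k$ follow from (4.8) and $u\ge0$. If $k<m$, we obtain (4.7) with $u^\Delta$ in place of $\bar u$ and with

$$(Z\setminus\{k\})\cup\{0,\dots,k-1\}$$

in place of $Z$. If $k=m$, we replace $\phi_m$ by $\phi_m+\Delta$ and obtain (4.7) with $\bar u=0$. This completes the induction.

Each phase increases $\sum_{l\notin Z}2^l$ by $1$ modulo $2^m$, and $k=m$ occurs only when this sum is $2^m-1$. So at most $2^{-m}N$ phases with $k=m$ begin during the first $N$ cuts. Each of them increases $\delta_m\xi_m$ by at most $(m+1)\sigma$, and the other phases leave $\xi_m$ unchanged. Since $\sum_{l<m}\pi_l\le M_m$ at all times, (1) follows.

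Two cuts with the same label and different types belong to phases with the same $k$. Every $l\in Z\triangle Z'$ then satisfies $k<l<m$. The coordinate $u_l$ equals $0$ throughout one of these phases and is at least $\sigma'$ throughout the other. As $\phi_l$ does not change, (2) follows. □

We can now prove the main counterexample. It needs no monotonicity or other regularity of $\{\alpha_n\}$.

**Theorem 4.3.** *Let $\Lambda\subset(0,2\kappa)$ be compact with $d=\dim_H\Lambda>0$, and let $0<\eta\le1$. Let $\{\alpha_n\}\subset[0,1)$ satisfy*

$$\sum_{n=1}^\infty(1-\alpha_n)^p<\infty\quad\text{for some }\ 0<p<\min\Big\{2,\frac{2+d}{1+\eta}\Big\}.$$

(1) *If $\alpha>\beta$, $\alpha+\beta>1$ and $\gamma\ne-1$, then there are data* (4.1)*, step sizes in $\Lambda$ and an $(\alpha,\beta,\gamma)$-super hybrid mapping $S:H\to H$, $\eta$-Hölder continuous on bounded sets, such that $\Omega\ne\emptyset$ and the sequence* (1.3) *stays at a positive distance from $\Omega$.*

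(2) *If $\eta=1$, the same failure occurs with $\gamma=0$ and a nonexpansive mapping $S$.*

*If $\Lambda$ is an interval, the step sizes can in both cases be chosen to converge.*

*Proof.* *Step 1: parameters.* Choose $0<s<\min\{d,2\eta\}$ with $p<\frac{2+s}{1+\eta}$. Increasing $p$ if necessary, we may assume $p>1$. Choose $q$, $\zeta$ and $\chi$ with

$$p<q<\frac{2+s}{1+\eta}<2,\qquad p-1<\zeta<q-1,\qquad2<\chi<2^{(q-1)/\zeta}.$$

Put $\sigma_m=2^{-m/\zeta}$, and say that $n$ has *level* $m$ if $\sigma_{m+1}<t_n\le\sigma_m$. The number $N_m$ of indices of level $m$ satisfies $N_m\lesssim\sigma_m^{-p}$.

Write $E$ as the orthogonal sum of the spaces $E_m=\mathbb R^{m+1}$, $m\in\mathbb N$. In $E_m$ we use Lemma 4.2 with

$$\sigma=\sigma_m,\qquad\sigma'=\tfrac12\sigma_{m+1},\qquad\delta_{m,l}^2=\sigma_m^{2-q}\chi^{-l}\ \ (l<m),\qquad\delta_{m,m}=2^{-\sqrt m}.$$

Every vector $w_Z$ in $E_m$ satisfies

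$$\|w_Z\|^2\le2\sigma_m^{2-q}+4^{-\sqrt m}\lesssim4^{-\sqrt m}.\tag{4.9}$$

Let $\varepsilon_m$ be the bound in Lemma 4.2 (1) for $N=N_m$. Then

$$\varepsilon_m\lesssim m\,\sigma_m^{q-1}\chi^m+m\,4^{\sqrt m}\big(\sigma_m+\sigma_m^{1+\zeta-p}\big).$$

By the choice of $\zeta$ and $\chi$, we have $\sum_m\varepsilon_m<\infty$.

Given $\rho\in(0,1]$, choose $m_0$ such that $\|w_Z\|\le\rho$ in every $E_m$ with $m\ge m_0$, and

$$\sum_{m\ge m_0}\varepsilon_m\le\min\{\rho,t_1/2\}.$$

Choose $n_0\ge2$ such that every $n\ge n_0$ has level at least $m_0$.

*Step 2: the iterates.* For $n=n_0,n_0+1,\dots$, let $m$ be the level of $n$ and make the next cut in $E_m$ according to Lemma 4.2. Denote its type by $Z_n$ and its label by $j_n$, and put $w_n=w_{Z_n}\in E_m$. Give it the depth $\tau_n=\frac12t_n(1+\|w_n\|^2)$, which lies in $[\sigma',\sigma]$.

Let $\xi^n\in E$ be the sum of the current points of all the spaces $E_m$ just before this cut. It is the point of least norm of

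$$\{\xi\in E:\langle\xi-\xi^k,w_k\rangle\ge\tau_k\ \text{ for }n_0\le k<n\}.$$

Its coordinates are nonnegative and satisfy

$$\sum_{m,l}\frac{\xi^n_{m,l}}{\delta_{m,l}}\le\min\{\rho,t_1/2\}.\tag{4.10}$$

We claim that, for every $a\ge t_1/2$, the sequence (4.3) is

$$x_n=ae+\xi^n.\tag{4.11}$$

Suppose that this holds for all indices from $n_0$ to $n-1$. By the multiplier rule, $\xi^n=\sum_k\mu_kw_k$, where $\mu_k\ge0$ and only constraints holding with equality occur. Every $Z_k$ is nonempty, so $\sum_k\mu_k$ is at most the left side of (4.10), and hence at most $a$. Therefore

$$ae+\xi^n=\Big(a-\sum_k\mu_k\Big)e+\sum_k\mu_k(e+w_k)$$

belongs to $C_n$ and satisfies the multiplier rule for $C_n$. This proves (4.11). Since all $\delta_{m,l}\le1$, (4.4) follows from (4.10).

*Step 3: the step sizes.* Number the pairs $(m,j)$, where $m\ge m_0$ and $0\le j\le2m+1$, by $i=1,2,\dots$ in lexicographic order. Then $i\le4m^2$. If $n\ge n_0$ has level $m$ and $(m,j_n)$ has number $i=i_n$, put

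$$\omega_n=\frac1{i+1}+\frac1{4i(i+1)}\sum_{l\in Z_n}\chi^{-l}\ \in\ \Big[\frac1{i+1},\ \frac1{i+1}+\frac1{2i(i+1)}\Big].$$

Take $\Phi$ from Lemma 2.6 and choose $\lambda_n\in\Lambda$ with $\Phi(\lambda_n)=\omega_n$. Then $|\omega_n-\omega_k|\lesssim|\lambda_n-\lambda_k|^s$. If $\Lambda$ is an interval, we take $\Phi$ affine. In that case $\{\lambda_n\}$ converges, because $\omega_n\to0$.

We verify (4.5). First suppose that $i_n<i_k$, and let $m$ be the level of $n$. The level of $k$ is at least $m$, and

$$\omega_n-\omega_k\ge\frac1{2(i_n+1)(i_n+2)}\gtrsim m^{-4}.$$

So (4.9) gives

$$\|w_n-w_k\|\lesssim2^{-\sqrt m}\lesssim m^{-4/s}\lesssim|\lambda_n-\lambda_k|.\tag{4.12}$$

As $\Lambda$ is bounded, this implies (4.5) for such pairs.

Next suppose that $i_n=i_k$ and $w_n\ne w_k$. Let $m$ be the common level, let $l=\min(Z_n\triangle Z_k)$, and write $\delta=\delta_{m,l}$ and $\sigma=\sigma_m$. By Lemma 4.2 (2) and $\chi>2$,

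$$\begin{gathered}\|w_n-w_k\|\le\sqrt2\,\delta,\qquad\|x_n-x_k\|\gtrsim\sigma/\delta,\\ |\lambda_n-\lambda_k|^s\gtrsim m^{-4}\chi^{-l}=m^{-4}\sigma^{q-2}\delta^2.\end{gathered}\tag{4.13}$$

Put $\Gamma=\|x_n-x_k\|+|\lambda_n-\lambda_k|$. Raise the two lower bounds in (4.13) to the powers $2\eta-s$ and $1+\eta$, respectively, and multiply them. This gives

$$\Gamma^{\eta(2+s)}\gtrsim m^{-8}\,\sigma^{q(1+\eta)-(2+s)}\,\delta^{2+s}\gtrsim\delta^{2+s},$$

because the exponent of $\sigma$ is negative. Hence $\|w_n-w_k\|\lesssim\Gamma^\eta$. Thus (4.5) holds, and Lemma 4.1 proves (1).

*Step 4: a nonexpansive mapping.* Let $\eta=1$, so that $q<1+s/2$. Use the construction above with $\rho=1$ and $a=\frac12\sum_{k<n_0}t_k$. For $n<n_0$, put

$$w_n=0,\qquad\xi^n=0,\qquad x_n=\frac12\sum_{k<n}t_k\,e,$$

and choose $\lambda_n\in\Lambda$ with $\Phi(\lambda_n)=0$. Put $v_n=e+w_n$ for all $n$. The half-spaces (3.1) then generate the whole sequence $\{x_n\}$.

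Estimate (4.12) also holds when $k<n_0\le n$. In the situation of (4.13), we have $\chi^{-l}\ge\chi^{-m}\ge\sigma^{q-1}$, and so

$$\frac{|\lambda_n-\lambda_k|^s}{\delta^s}\gtrsim m^{-4}\chi^{-l(1-s/2)}\sigma^{-s(2-q)/2}\ge m^{-4}\sigma^{q-1-s/2}\gtrsim1.$$

Hence there is $K>0$ such that $\|w_n-w_k\|\le K|\lambda_n-\lambda_k|$ for all $n,k\in\mathbb N$.

By (4.10), $0\le\xi^n_{m,l}\le\delta_{m,l}$, while the corresponding coordinate of $w_n-w_k$ is $0$ or $\pm\delta_{m,l}$. Therefore

$$\langle x_n-x_k,w_n-w_k\rangle\le\|w_n-w_k\|^2.$$

Put $g=2K\kappa$ and define $z_n$ by (4.2). Then

$$\begin{aligned}\|(x_n+v_n)-(x_k+v_k)\|^2&\le\|x_n-x_k\|^2+3\|w_n-w_k\|^2\\&\le\|x_n-x_k\|^2+4K^2|\lambda_n-\lambda_k|^2\\&=\|z_n-z_k\|^2.\end{aligned}$$

Let $\bar z=Re+ge_*$. Since $\langle x_n+v_n-z_n,e\rangle=1$ and all the sequences are bounded,

$$\|z_n-\bar z\|^2-\|x_n+v_n-\bar z\|^2=2R+O(1)$$

uniformly in $n$ and $R$. For large $R$, the assignment $z_n\mapsto x_n+v_n$, $\bar z\mapsto\bar z$ is therefore well defined and nonexpansive. By Theorem 2.5 it extends to a nonexpansive mapping $S:H\to H$. Then $\bar z\in\Omega$, and (1.3) generates the points $x_n\perp e_*$. This proves (2). □

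When $\Lambda$ has dimension $0$, a simpler construction with a constant step size suffices.

**Theorem 4.4.** *Let $\Lambda=\{\lambda\}\subset(0,2\kappa)$, $0<\eta\le1$ and $\alpha_n=1-n^{-\theta}$ with $\theta>\frac{1+\eta}2$. Then conclusion* (1) *of Theorem 4.3 holds.*

*Proof.* We check the hypothesis of Lemma 4.1; here $t_1=1$. If $\eta=1$, then $\sum_nt_n<\infty$, and we may take $w_n=0$ and $n_0$ large.

Let $\eta<1$, and let $\{f_n\}$ be an orthonormal basis of $E$. Put $\delta_n=t_n^{\eta/(1+\eta)}$ and $w_n=\delta_nf_n$. The sequences $\{\delta_n\}$, $\{\tau_n\}$ and $\{\tau_n/\delta_n^2\}$ decrease to $0$, and $\sum_n(\tau_n/\delta_n)^2<\infty$. Given $\rho>0$, choose $n_0\ge2$ with

$$\delta_{n_0}\le\rho,\qquad\frac{\tau_{n_0}}{\delta_{n_0}^2}\le\frac12,\qquad\sum_{n\ge n_0}\frac{\tau_n^2}{\delta_n^2}\le\rho^2,\qquad\delta_n^2\le2\delta_{n+1}^2\ \ (n\ge n_0).$$

Let $a\ge\frac12$. We have $x_n\perp f_n$ and $x_n+(\tau_n/\delta_n)f_n\in C_{n+1}$. Thus $\|x_{n+1}\|^2\le\|x_n\|^2+(\tau_n/\delta_n)^2$, and (4.4) follows from (2.1).

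Put $h_n=\langle x_n,e\rangle$ and

$$\psi_n(h)=\sum_{n_0\le j<n}\frac{(h_j+\tau_j-h)_+}{\delta_j^2},$$

where $y_+=\max\{y,0\}$. Minimizing the norm first over $E$ and then over the $e$-coordinate, we see that

$$x_n=h_ne+\sum_{n_0\le j<n}\frac{(h_j+\tau_j-h_n)_+}{\delta_j}f_j$$

and that $h_n$ is the least $h\ge a$ with $h\ge\psi_n(h)$. In particular, $\{h_n\}$ is nondecreasing. We claim that

$$h_{n+1}\le h_n+\tfrac23\tau_n.\tag{4.14}$$

For $n=n_0$, we have $\psi_{n_0+1}(a)\le\frac12\le a$, so $h_{n_0+1}=a$. Suppose that (4.14) holds for $n-1$, and put $h=h_n+\frac23\tau_n$. Considering the terms $j=n$ and $j=n-1$, we get

$$\psi_{n+1}(h)\le\psi_n(h_n)+\frac{\tau_n}{3\delta_n^2}-\frac{\min\{2\tau_n,\tau_{n-1}\}}{3\delta_{n-1}^2}\le\psi_n(h_n)\le h.$$

This proves (4.14).

Let $n_0\le k<n$. If $h_n-h_k\le\tau_k/2$, the $f_k$-coordinates of $x_n$ and $x_k$ differ by at least $\tau_k/(2\delta_k)$. If $h_n-h_k>\tau_k/2$ and $k>n_0$, then by (4.14) their $f_{k-1}$-coordinates differ by at least

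$$\frac{\min\{\tau_k/2,\tau_{k-1}/3\}}{\delta_{k-1}}\ge\frac{\tau_k}{3\sqrt2\,\delta_k}.$$

In the remaining case, $k=n_0$ and $\|x_n-x_k\|\ge\tau_{n_0}/2$. So in all cases $\|x_n-x_k\|\gtrsim\tau_k/\delta_k\ge\frac12\delta_k^{1/\eta}$. Since $\|w_n-w_k\|\le2\delta_k$, (4.5) holds. □

Combining these results gives the critical exponent. We say that (1.3) *always converges* for a class of mappings $S$ if $x_n\to P_\Omega x$ for every $S$ in the class and every choice of $H$, $C$, $A$, $B$, $x$ and $\{\lambda_n\}\subset\Lambda$ as in Section 3.

**Theorem 4.5.** *Let $\Lambda\subset(0,2\kappa)$ be a compact $d$-dimensional set, and let $\alpha_n=1-n^{-\theta}$ with $\theta\ge0$. Fix $\alpha,\beta,\gamma$ with $\alpha>\beta$, $\alpha+\beta>1$ and $\gamma\ne-1$.*

(1) *Let $0<\eta\le1$. For the $(\alpha,\beta,\gamma)$-super hybrid mappings that are $\eta$-Hölder continuous on bounded sets,* (1.3) *always converges if and only if*

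$$\theta\le\max\Big\{\frac12,\frac{1+\eta}{2+d}\Big\}.$$

(2) *For all $(\alpha,\beta,\gamma)$-super hybrid mappings,* (1.3) *always converges if and only if $\theta\le\frac12$.*

(3) *For nonexpansive mappings $S=T$,* (1.3) *always converges if and only if $\theta\le\frac2{2+d}$.*

*The sufficiency in* (1) *and* (2) *holds without the restrictions on $\alpha$ and $\beta$.*

*Proof.* All the sufficiency assertions follow from Theorem 3.3.

Suppose that $\theta$ exceeds the bound in (1). If $d>0$, apply Theorem 4.3 (1) with $1/\theta<p<\min\{2,\frac{2+d}{1+\eta}\}$. If $d=0$, apply Theorem 4.4 with any $\lambda\in\Lambda$.

The necessity in (2) follows from Theorem 4.4 with a small $\eta$.

The necessity in (3) follows from Theorem 4.3 (2) if $d>0$. If $d=0$ and $\theta>1$, take $C=H=\mathbb R$, $A=B=S=0$ and $x=1$. Then $\Omega=\{0\}$, while $x_{n+1}=(1-t_n/2)x_n$ has a positive limit. □

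We have not determined the critical exponent in a space of fixed finite dimension, or for sets $\Lambda$ whose Hausdorff and covering dimensions differ.

## 5. Applications

Kuo and Takahashi note at the end of [7] that their Theorems 4.2 and 4.6 have shrinking projection versions. We show that the critical exponent for both versions is $\frac23$.

Fix $0\le k<1$. Recall that $S:C\to C$ is a $k$-strict pseudo-contraction if

$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.$$

This is equivalent to the nonexpansiveness of $T=(1-k)S+kI$, because

$$\|Tx-Ty\|^2=(1-k)\|Sx-Sy\|^2+k\|x-y\|^2-k(1-k)\|(I-S)x-(I-S)y\|^2.$$

Given $\theta\ge0$ and a rule for $z_n$, consider the iteration with $x_1=x\in C$, $C_1=C$ and

$$\begin{cases}y_n=(1-n^{-\theta})x_n+n^{-\theta}\{(1-k)Sz_n+kz_n\},\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x,\quad\forall n\in\mathbb N.\end{cases}\tag{5.1}$$

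**Theorem 5.1.** *Let $0<b<c<1$. Let $U:C\to C$ be nonexpansive and let $S:C\to C$ be a $k$-strict pseudo-contraction with $F(S)\cap F(U)\neq\emptyset$. In* (5.1)*, take $z_n=(1-\lambda_n)x_n+\lambda_nUx_n$ with $\{\lambda_n\}\subset[b,c]$. Then $x_n\to P_{F(S)\cap F(U)}x$ if $\theta\le\frac23$, or if $\theta\le1$ and $\{\lambda_n\}$ takes finitely many values.*

*For every $\theta>\frac23$, the conclusion fails for some such data in which $C=H=\ell^2$, $U$ is the reflection in a hyperplane and $\{\lambda_n\}$ converges.*

*Proof.* Let $A=I-U$, which is $\frac12$-inverse strongly monotone, and let $B$ be the normal cone operator of $C$. Then $J_\lambda=P_C$, $z_n=G_{\lambda_n}x_n$ and $(A+B)^{-1}0=F(U)$. Apply Theorem 3.3 to the nonexpansive mapping $T=(1-k)S+kI$, with $\eta=1$ and with $d=1$ or $d=0$.

If $\theta>\frac23$, apply Theorem 4.3 (2) with $\kappa=\frac12$ and $\Lambda=[b,c]$, and call the resulting nonexpansive mapping $T$. Put $S=(T-kI)/(1-k)$ and $U=I-A$. By (4.1), $U$ is the reflection in $\{z:\langle z,e_*\rangle=g\}$. □

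Next, let $f:C\times C\to\mathbb R$ satisfy conditions (A1)–(A4) of [7]. That is, $f(x,x)=0$, $f(x,y)+f(y,x)\le0$, $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$, and each $f(x,\cdot)$ is convex and lower semicontinuous. Put

$$EP(f)=\{z\in C:f(z,y)\ge0,\ \forall y\in C\}.$$

For $\lambda>0$, the resolvent $T_\lambda x$ is the unique $z\in C$ such that $f(z,y)+\lambda^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. By [14], there is a maximal monotone operator $A_f$ with domain in $C$ such that $A_f^{-1}0=EP(f)$ and $T_\lambda=(I+\lambda A_f)^{-1}$.

**Theorem 5.2.** *Let $0<b<c$. Let $f$ be as above and let $S:C\to C$ be a $k$-strict pseudo-contraction with $F(S)\cap EP(f)\ne\emptyset$. In* (5.1)*, take $z_n=T_{\lambda_n}x_n$ with $\{\lambda_n\}\subset[b,c]$. Then $x_n\to P_{F(S)\cap EP(f)}x$ if $\theta\le\frac23$, or if $\theta\le1$ and $\{\lambda_n\}$ takes finitely many values.*

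*For every $\theta>\frac23$, the conclusion fails for some such data in which $C=H=\ell^2$ and $\{\lambda_n\}$ converges.*

*Proof.* For the first assertion, apply Theorem 3.3 to $T=(1-k)S+kI$ with $A=0$, $\kappa=c$ and $B=A_f$.

If $\theta>\frac23$, apply Theorem 4.3 (2) with $\kappa=1$ and $\Lambda=[\frac b{1+b},\frac c{1+c}]$. It gives a mapping $A$ of the form (4.1), a nonexpansive mapping $T$ and convergent step sizes $\mu_n$. Put

$$S=\frac{T-kI}{1-k},\qquad f(x,y)=\langle Ax,y-x\rangle,\qquad\lambda_n=\frac{\mu_n}{1-\mu_n}\in[b,c].$$

Then $f$ satisfies (A1)–(A4), $EP(f)=A^{-1}0$, and

$$T_{\lambda_n}=(I+\lambda_nA)^{-1}=I-\mu_nA.$$

So (5.1) generates the sequence of Theorem 4.3, which stays at a positive distance from $F(S)\cap EP(f)$. □
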